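# Cheeger's Inequality for Constrained Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering is backed by Cheeger's inequality, which bounds the best cut from both sides in terms of an eigenvalue. We ask whether this inequality survives when the partition has to satisfy arbitrarily many must-link and cannot-link constraints, and how much the constraints cost in its constant. We show that it survives with the same constant. The appropriate eigenvalue $\lambda$ is that of the graph Laplacian on the constraint subspace, after the best diagonal correction of trace zero. The constrained normalized cut lies between $\lambda$ and $\sqrt{2\lambda}$ if $\lambda<1/20$, and is at most $\sqrt{2\lambda/(1-\lambda/2)}$ in general. The constant $\sqrt2$ is optimal. A randomized polynomial-time algorithm satisfies every constraint and attains the bound up to a factor $1+\varepsilon$. The result extends to soft and inconsistent constraints.

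## 1 Introduction

Let $h$ be the conductance of a graph and $\lambda_2$ the second eigenvalue of its normalized Laplacian. Cheeger's inequality $\lambda_2/2\le h\le\sqrt{2\lambda_2}$, see [4], provides both a partition and a certificate of its quality. In constrained clustering one is also given must-link (ML) pairs, which have to stay together, and cannot-link (CL) pairs, which have to be separated.

Rangapuram and Hein [13] gave an exact continuous reformulation of the constrained normalized cut problem, together with a descent method, COSC, which can satisfy all constraints. Their problem is non-convex, so the result comes with no bound in terms of the optimum. They also pointed out a defect of the usual spectral relaxation [8], in which a cannot-link is written as $f_p=-f_q$: this equation is satisfied by $f_p=f_q=0$. This raises the question whether some tractable quantity controls the constrained normalized cut as well as $\lambda_2$ controls the unconstrained one.

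The closest earlier result is due to Krauthgamer and Wagner [11], who build on Trevisan [15] and treat a *single* cannot-link pair. Using a semidefinite program with triangle inequalities, they find a separating cut of value $O(\sqrt{\mathrm{OPT}})$, with a large constant. For many constraints there is the generalized Cheeger inequality in [5]. It concerns a different objective, and its cut may violate constraints. Cheeger inequalities for signed graphs [14, 1] produce a bipartition of only a subset of the vertices.

We prove a Cheeger inequality for any consistent set of hard constraints. For the normalized cut it reads
$$\lambda_Q\;\le\;\min_{(C,\overline C)\text{ consistent}}\mathrm{NCut}(C,\overline C)\;\le\;\Phi(\lambda_Q),$$
where $\lambda_Q$ is defined in Section 2 and
$$\Phi(\lambda)=\begin{cases}\sqrt{2\lambda},&0\le\lambda<1/20,\\[2pt] \sqrt{2\lambda/(1-\lambda/2)},&1/20\le\lambda<2.\end{cases}$$
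We set $\Phi(\lambda)=\infty$ for $\lambda\ge2$. The bound depends neither on the size of the graph nor on the number of constraints. Without constraints $\lambda_Q=\lambda_2$, and the constant $\sqrt2$ is optimal already in that case. The rounding is efficient, and COSC inherits the guarantee when it is initialized with the rounded partition. Finally, we treat the soft formulation of [13] and general vertex weights.

The relaxation defining $\lambda_Q$ is essentially the semidefinite relaxation of De Bie and Cristianini [6], and hyperplane rounding is due to Goemans and Williamson [9]. Our contribution is the analysis. We weight the hyperplanes, much as the classical proof weights thresholds, and control the balance of the partition through an identity for spherical triangles.

**Notation.** We follow [13]. The graph $G$ is connected and has vertex set $V$ with $n=|V|$, symmetric edge weights $w_{ij}\ge0$, degrees $d_i=\sum_jw_{ij}$, Laplacian $L$ and vertex weights $b_i>0$. For $C\subset V$ let $\mathrm{vol}(C)=\sum_{i\in C}d_i$, $\mathrm{gvol}(C)=\sum_{i\in C}b_i$ and
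$$\mathrm{cut}(C,\overline C)=2\!\!\sum_{i\in C,\,j\in\overline C}\!\!w_{ij},\qquad \mathrm{bal}(C)=2\,\frac{\mathrm{gvol}(C)\,\mathrm{gvol}(\overline C)}{\mathrm{gvol}(V)},\qquad \mathrm{NCut}(C,\overline C)=\frac{\mathrm{cut}(C,\overline C)}{\mathrm{bal}(C)}.$$
We put $\Delta=\max_id_i/b_i$. Thus $\Delta=1$ for the normalized cut ($b=d$), and $\Delta$ is the maximal degree for the ratio cut ($b=\mathbf 1$). Minima over partitions exclude $C=\emptyset$ and $C=V$.

## 2 A Spectral Bound for the Constrained Normalized Cut Problem

A partition is *consistent* if it satisfies all constraints. Until Section 4 we assume that a non-trivial consistent partition exists. We denote the smallest normalized cut of such a partition by $\mathrm{NCut}^*$.

**Definition 2.1.** An **embedding** $v$ assigns a unit vector $v_i$ of a Euclidean space to each vertex. It is **consistent** if $v_p=v_q$ for all ML pairs and $v_p=-v_q$ for all CL pairs. With $\bar v=\sum_ib_iv_i/\mathrm{gvol}(V)$, let
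$$R(v)=\frac14\sum_{i,j}w_{ij}\|v_i-v_j\|^2,\qquad S(v)=\frac12\sum_ib_i\|v_i-\bar v\|^2,\qquad \lambda_Q=\inf_v\frac{R(v)}{S(v)},$$
where the infimum is over non-constant consistent embeddings.

For $v=\mathbf 1_C-\mathbf 1_{\overline C}$ we have $R(v)=\mathrm{cut}(C,\overline C)$ and $S(v)=\mathrm{bal}(C)$. Hence $\lambda_Q\le\mathrm{NCut}^*$.

The next lemma identifies $\lambda_Q$ as an eigenvalue with a diagonal correction, of the kind used for bisection and maximum cut in [2, 7]. Let $U$ be the space of all $f\in\mathbb R^n$ with $f_p=f_q$ on ML pairs and $f_p=-f_q$ on CL pairs. Let $\mathrm{var}(f)=\sum_ib_i(f_i-\bar f)^2$, where $\bar f$ is the $b$-weighted mean.

**Lemma 2.1.** *The number $\lambda_Q$ is the largest $\lambda$ for which there is $y\in\mathbb R^n$ with $\sum_iy_i=0$ and*
$$\langle f,(L+\mathrm{diag}(y))f\rangle\ge\lambda\,\mathrm{var}(f)\qquad\text{for all }f\in U.\tag{1}$$
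*Without constraints, $\lambda_Q$ is the second eigenvalue of $Lf=\lambda\,\mathrm{diag}(b)f$.*

*Proof.* Every coordinate of a consistent embedding lies in $U$. Summing (1) over the coordinates and using $\sum_iy_i\|v_i\|^2=0$ gives $R(v)\ge\lambda S(v)$, so $\lambda\le\lambda_Q$.

Conversely, pick one vertex in each connected component of the constraint graph. The values at these vertices parametrize both $U$ and the consistent embeddings. Let $M$ be the matrix of the form $\langle f,Lf\rangle-\lambda_Q\mathrm{var}(f)$ in these coordinates. By the definition of $\lambda_Q$, we have $\mathrm{tr}(M\Gamma)\ge0$ for all $\Gamma\succeq0$ with unit diagonal. The identity matrix is strictly feasible, so semidefinite duality gives $u$ with $M\succeq\mathrm{diag}(u)$ and $\sum_ku_k\ge0$. Decrease one entry of $u$ until the sum is zero. Then (1) holds for $\lambda=\lambda_Q$, with $y=-u$ on the chosen vertices and $y=0$ elsewhere.

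Without constraints, the choice $y=0$ shows that $\lambda_Q$ is at least the second eigenvalue. For the reverse inequality take a second eigenvector $f$, put $v_i=(\cos\tau f_i,\sin\tau f_i)$ and let $\tau\to0$. ∎

The correction $y$ cannot be dropped. Take the path on six vertices with edge weights $1,\tau,1,\tau,1$, with $b=d$, and with a cannot-link between the two middle vertices. Every consistent partition cuts the middle edge, so $\mathrm{NCut}^*\ge2/(3+2\tau)$. However, $f=(1,1,0,0,-1,-1)$ lies in $U$ and has Rayleigh quotient $\tau/(2+\tau)$, which tends to zero with $\tau$.

### 2.1 Weighted hyperplane rounding

We may assume that the vectors lie in a space of dimension at least three. Let $g$ be a standard Gaussian vector. For a unit vector $x$, let $g^x=g-\langle g,x\rangle x$. Let $\mu$ be a probability measure on the unit sphere, and let $X,Y,Z$ be independent with law $\mu$. We give the hyperplane with normal $g$ the weight
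$$\omega(g)=\mathbb E_Z|\langle g,Z\rangle|.$$
Note that $\omega$ is a seminorm. For unit vectors $x,y$ define
$$\delta(x,y)=\sqrt{2\pi}\;\mathbb E_g\big[\omega(g)\,\mathbf 1\{\langle g,x\rangle\langle g,y\rangle<0\}\big],$$
$$a(x)=\big(\mathbb E_g\,\omega(g^x)^2\big)^{1/2},\qquad A(x)=a(x)^2+\frac{a(x)^4}{36}.$$
Thus $\delta(x,y)$ is the total weight of the hyperplanes separating $x$ and $y$. We bound $\delta$ from above for every pair, and from below for a random pair. The same function $A$ appears in both bounds.

**Lemma 2.2.** *Let $x,y$ be unit vectors at angle $2\varphi\in[0,\pi]$. Then*
$$\delta(x,y)\le2\sin\varphi\qquad\text{and}\qquad\delta(x,y)\cos\varphi\le\big(a(x)+a(y)\big)\sin\varphi .$$

*Proof.* Let $p(\theta)=e_1\cos\theta+e_2\sin\theta$ be a great circle with $x=p(-\varphi)$ and $y=p(\varphi)$. Write $g=\eta\,p'(\theta)+g_\perp$, where $\eta\in\mathbb R$, $|\theta|<\pi/2$ and $g_\perp$ is orthogonal to $e_1,e_2$. These polar coordinates have Jacobian $|\eta|$, and $g$ separates $x$ from $y$ exactly when $|\theta|<\varphi$. Therefore
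$$\delta(x,y)=H(\varphi):=\int_{-\varphi}^{\varphi}\ell(\theta)\,d\theta,\qquad \ell(\theta)=\mathbb E\big[|\eta|\,\omega(\eta\,p'(\theta)+g_\perp)\big],$$
where now $\eta$ is standard normal and independent of $g_\perp$. The vector $\eta p'(\theta)+g_\perp$ has the law of $g^{p(\theta)}$, so $\ell(\theta)\le a(p(\theta))$ by the Cauchy–Schwarz inequality. Moreover $H(\pi/2)=\sqrt{2\pi}\,\mathbb E\,\omega(g)=2$.

Let $0<\varphi<\pi/2$ and $|\theta|\le\varphi$. Then
$$p'(\theta)=k_-p'(-\varphi)+k_+p'(\varphi),\qquad k_\pm=\frac{\sin(\varphi\pm\theta)}{\sin2\varphi}\ge0,\qquad k_-+k_+=\frac{\cos\theta}{\cos\varphi}\ge1.$$
For a fixed vector $z$, the function $\tau\mapsto\mathbb E\,\omega(z+\tau g_\perp)$ is convex and even, hence non-decreasing for $\tau\ge0$. We may thus bound $\ell(\theta)$ from above by replacing $g_\perp$ with $(k_-+k_+)g_\perp$. The triangle inequality for $\omega$ then gives
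$$\ell(\theta)\le k_-\ell(-\varphi)+k_+\ell(\varphi).$$
Both $k_-$ and $k_+$ have integral $\tan\varphi$ over $[-\varphi,\varphi]$, so
$$H(\varphi)\le\big(\ell(-\varphi)+\ell(\varphi)\big)\tan\varphi=H'(\varphi)\tan\varphi .$$
This proves the second claim. It also shows that $H(\varphi)/\sin\varphi$ is non-decreasing, and hence at most $H(\pi/2)=2$. The cases $\varphi=0$ and $\varphi=\pi/2$ are immediate. ∎

**Lemma 2.3.** *For all unit vectors $x,y$ and all $s>0$,*
$$\delta(x,y)\le\Big(\frac1{2s}+\frac s8\Big)\|x-y\|^2+\frac s4\big(A(x)+A(y)\big).$$
*If $s^2\le1/10$, the term $s/8$ can be omitted.*

*Proof.* Assume $x\ne y$, and put
$$r=\frac{\|x-y\|}2=\sin\varphi,\qquad\zeta=\frac{\delta(x,y)}{2r},\qquad m=\frac{a(x)^2+a(y)^2}2.$$
By Lemma 2.2, $\zeta\le1$ and $\zeta^2(1-r^2)\le m$. With $e=\zeta^2r^2-(\zeta-2r/s)^2$ we have
$$\delta(x,y)=\frac{2r^2}s+\frac s2\big(\zeta^2(1-r^2)+e\big)\le\frac{\|x-y\|^2}{2s}+\frac s2(m+e).$$
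The first claim follows from $e\le r^2$.

Now let $s^2\le1/10$. Since $m^2\le(a(x)^4+a(y)^4)/2$, it suffices to show $e\le m^2/36$, and we may assume $e>0$. Then $2r/s-\zeta<\zeta r$, so $r<s/(2-s)<4/21$. This gives $(1-r^2)^2\ge12/13$, and hence $\zeta^4\le\frac{13}{12}m^2$. For fixed $\zeta$, the expression $e$ is a concave quadratic in $r$. Maximizing it yields
$$e\le\frac{s^2\zeta^4}{4-s^2\zeta^2}\le\frac{\zeta^4}{39}\le\frac{m^2}{36}.\qquad∎$$

The following lower bound is the main step.

**Lemma 2.4.** *Let $\sigma^2=1-\|\mathbb EX\|^2$. Then $\;2\,\mathbb E\,\delta(X,Y)\ge\sigma^2+\mathbb E\,A(X)$.*

*Proof.* Put
$$\delta_z(x,y)=\sqrt{2\pi}\,\mathbb E_g\big[|\langle g,z\rangle|\,\mathbf 1\{\langle g,x\rangle\langle g,y\rangle<0\}\big],\qquad K_x(y,z)=\mathbb E_g\,|\langle g^x,y\rangle\langle g^x,z\rangle|.$$
Then $\delta(x,y)=\mathbb E\,\delta_Z(x,y)$ and $a(x)^2=\mathbb E\,K_x(Y,Z)$. Both kernels are continuous, so both sides of the claim are weakly continuous in $\mu$. We may therefore assume that $\mu$ has a density. Then $X,Y,Z$ are almost surely linearly independent.

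*Step 1: an identity for spherical triangles.* Let $x,y,z$ be linearly independent unit vectors. Their spherical triangle has angles $\alpha_x,\alpha_y,\alpha_z$ and area $T=\alpha_x+\alpha_y+\alpha_z-\pi$. Let $D$ be the volume of the parallelepiped they span. Define
$$u_x=1-\frac{2\alpha_x}\pi,\qquad c_x=1-\langle y,z\rangle,$$
and similarly $u_y,u_z,c_y,c_z$. In this proof $\sum$ denotes the cyclic sum over $x,y,z$. Put $t=\sum c_x$, and note that $\sum u_x=1-2T/\pi$.

We use two classical formulas. For standard normal variables $\xi,\xi'$ with correlation $\cos\alpha$,
$$\mathbb E\,\mathrm{sign}(\xi\xi')=1-\frac{2\alpha}\pi,\qquad\mathbb E|\xi\xi'|=\Big(1-\frac{2\alpha}\pi\Big)\cos\alpha+\frac2\pi\sin\alpha .$$
The projections of $y$ and $z$ onto $x^\perp$ form the angle $\alpha_x$. They have inner product $c_y+c_z-c_x-c_yc_z$ and span a parallelogram of area $D$. Hence
$$u_x=\mathbb E_g\big[\mathrm{sign}\langle g^x,y\rangle\,\mathrm{sign}\langle g^x,z\rangle\big],\tag{2}$$
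$$K_x(y,z)=u_x(c_y+c_z-c_x-c_yc_z)+\frac{2D}\pi.\tag{3}$$
Let $\chi(g)=\mathrm{sign}(\langle g,x\rangle\langle g,y\rangle\langle g,z\rangle)$. The derivative of the sign function is twice the Dirac mass at zero, so Gaussian integration by parts and (2) give
$$\sqrt{\pi/2}\;\mathbb E[g\,\chi(g)]=u_xx+u_yy+u_zz.$$
Consequently
$$\delta_z(x,y)=\sqrt{\pi/2}\;\mathbb E\big[|\langle g,z\rangle|-\langle g,z\rangle\chi(g)\big]=\frac{2T}\pi+u_xc_y+u_yc_x.\tag{4}$$
Summing (3) and (4) cyclically, we obtain
$$\begin{aligned}\sum\big(2\delta_z(x,y)-c_x-K_x(y,z)\big)&=\frac{12T}\pi+t\sum u_x-t-\frac{6D}\pi+\sum u_xc_yc_z\\&=\underbrace{\frac2\pi\big((6-t)T-3D\big)}_{=:I}+\underbrace{\sum u_xc_yc_z}_{=:J}.\end{aligned}\tag{5}$$

*Step 2: the term $I$.* Let $P$ be uniformly distributed on the flat triangle with vertices $x,y,z$. Its barycentric coordinates have second moments $1/6$ and mixed moments $1/12$. Thus
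$$\rho^2:=\mathbb E\|P\|^2=1-t/6.$$
Since $\|x+y+z\|^2=9-2t\ge0$, we have $\rho\in[1/2,1]$. Radial projection onto the sphere and Jensen's inequality give
$$T=\frac D2\,\mathbb E\|P\|^{-3}\ge\frac D{2\rho^3}.$$
Hence $(6-t)T-3D\ge6\rho^2(1-\rho)T$. Moreover,
$$6\rho^2(1-\rho)-\tfrac43(1-\rho^2)^2=\tfrac23(1-\rho)(2\rho-1)(\rho^2+6\rho+2)\ge0.$$
Put $\Pi=\sum c_yc_z$. As $\Pi\le t^2/3=12(1-\rho^2)^2$, we conclude that
$$I\ge\frac{2T}\pi\cdot\frac\Pi9.\tag{6}$$

*Step 3: the term $J$.* In a spherical triangle the larger angle lies opposite the larger side. So $c_x\ge c_y$ implies both $u_x\le u_y$ and $c_yc_z\le c_zc_x$. Chebyshev's sum inequality therefore gives $J\ge\frac13(1-2T/\pi)\,\Pi$. Together with (6),
$$I+\frac J3\ge\frac\Pi9.\tag{7}$$
Now evaluate all quantities at $(X,Y,Z)$. Although $J$ may be negative, (2) shows that its mean is not:
$$\mathbb EJ=3\,\mathbb E_X\mathbb E_g\Big(\mathbb E_Y\big[(1-\langle X,Y\rangle)\,\mathrm{sign}\langle g^X,Y\rangle\big]\Big)^2\ge0.\tag{8}$$

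*Step 4: conclusion.* Let $\beta(x)=\mathbb E_Y(1-\langle x,Y\rangle)$. Then $\mathbb E\,\beta(X)=\sigma^2$ and $\mathbb E\,\Pi=3\,\mathbb E\,\beta(X)^2$. Taking expectations in (5) and using (8) and (7), we get
$$2\,\mathbb E\,\delta(X,Y)-\sigma^2-\mathbb E\,a(X)^2=\tfrac13\mathbb E(I+J)\ge\tfrac13\mathbb E\big(I+\tfrac J3\big)\ge\tfrac19\,\mathbb E\,\beta(X)^2.$$
Finally, $a(x)^2\le\mathbb E_Y\mathbb E_g\langle g^x,Y\rangle^2=\mathbb E_Y(1-\langle x,Y\rangle^2)\le2\beta(x)$. Thus $\beta(x)^2/9\ge a(x)^4/36$, which proves the claim. ∎

### 2.2 The constrained Cheeger inequality

For an embedding $v$ we take as $\mu$ the law of $v_i$, where $i$ is drawn with probability $b_i/\mathrm{gvol}(V)$. We put
$$C_g=\{i\in V\mid\langle g,v_i\rangle>0\}.$$
If $v$ is consistent, then $(C_g,\overline{C_g})$ is almost surely consistent.

**Theorem 2.1.** *Let $v$ be a non-constant embedding with $\lambda=R(v)/S(v)<2\Delta$. Then $\mathbb E[\omega(g)\,\mathrm{bal}(C_g)]>0$ and*
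$$\mathbb E\big[\omega(g)\,\mathrm{cut}(C_g,\overline{C_g})\big]\le\Delta\,\Phi(\lambda/\Delta)\;\mathbb E\big[\omega(g)\,\mathrm{bal}(C_g)\big].$$

*Proof.* Replacing $b$ by $\Delta b$ leaves $\mu$ unchanged and multiplies $\mathrm{bal}$ and $S$ by $\Delta$. So we may assume $\Delta=1$, and then $d_i\le b_i$ for all $i$.

The number $\mathrm{bal}(C_g)/\mathrm{gvol}(V)$ is the probability that $g$ separates $X$ and $Y$. Also $S(v)=\mathrm{gvol}(V)\,\sigma^2/2$. By Lemma 2.4,
$$\sqrt{2\pi}\,\mathbb E\big[\omega(g)\,\mathrm{bal}(C_g)\big]=\mathrm{gvol}(V)\,\mathbb E\,\delta(X,Y)\ge S(v)+\frac12\sum_ib_iA(v_i)>0.\tag{9}$$
Let $s=\Phi(\lambda)$, which is positive because $G$ is connected. By Lemma 2.3,
$$\sqrt{2\pi}\,\mathbb E\big[\omega(g)\,\mathrm{cut}(C_g,\overline{C_g})\big]=\sum_{i,j}w_{ij}\,\delta(v_i,v_j)\le\Big(\frac2s+\frac s2\Big)R(v)+\frac s2\sum_ib_iA(v_i).\tag{10}$$
If $\lambda\ge1/20$, then $s^2=4\lambda/(2-\lambda)$, so $(2/s+s/2)\lambda=s$. If $\lambda<1/20$, then $s^2=2\lambda<1/10$. In that case the coefficient of $R(v)$ can be replaced by $2/s$, and $2\lambda/s=s$. In both cases the resulting upper bound equals $s$ times the lower bound in (9). ∎

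**Theorem 2.2.** *For every graph and every consistent set of must-link and cannot-link constraints,*
$$\lambda_Q\le\mathrm{NCut}^*\le\Delta\,\Phi(\lambda_Q/\Delta).$$
*In particular, $\mathrm{NCut}^*\le\sqrt{2\Delta\lambda_Q}$ whenever $\lambda_Q<\Delta/20$.*

*Proof.* The lower bound was noted after Definition 2.1. Let $v$ be consistent with $\lambda=R(v)/S(v)<2\Delta$. By Theorem 2.1, with positive probability $C_g$ is non-trivial and has normalized cut at most $\Delta\Phi(\lambda/\Delta)$. It is almost surely consistent. Let $\lambda$ decrease to $\lambda_Q$ and use that $\Phi$ is right-continuous. ∎

For $b=d$, the conductance of a partition lies between $\mathrm{NCut}/2$ and $\mathrm{NCut}$. The least conductance $h_Q$ of a consistent partition therefore satisfies
$$\lambda_Q/2\le h_Q\le\sqrt{2\lambda_Q}\qquad\text{if }\lambda_Q<1/20,$$
exactly as in the unconstrained case. We have not optimized the threshold $1/20$, and we do not know whether the factor $(1-\lambda_Q/2)^{-1/2}$ is needed above it.

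A standard example, the geometrically weighted path, shows that the constant is optimal.

**Lemma 2.5.** *For every $c<\sqrt2$ there are instances with $b=d$, arbitrarily small $\lambda_Q$ and $\mathrm{NCut}^*>c\sqrt{\lambda_Q}$.*

*Proof.* Take the path on $\{0,\dots,N\}$ with $w_{i,i+1}=\tau^i$, where $0<\tau<1$, and no constraints. Put $\kappa=(1-\tau)/(1+\tau)$ and $w_{N,N+1}=0$. Then $w_{i-1,i}-w_{i,i+1}\ge\kappa d_i$ for all $i\ge1$. Summing over the side $C$ that does not contain $0$ gives $\mathrm{cut}(C,\overline C)\ge2\kappa\,\mathrm{vol}(C)$. Hence $\mathrm{NCut}^*\ge\kappa$.

For $f_i=\tau^{-i/2}$ we have $\langle f,Lf\rangle=N(\tau^{-1/2}-1)^2$ and $\mathrm{var}(f)=N(1+\tau^{-1})-O(1)$ as $N\to\infty$. By Lemma 2.1,
$$\limsup_{N\to\infty}\lambda_Q\le\frac{(1-\sqrt\tau)^2}{1+\tau}=\frac{\kappa^2}{1+\sqrt{1-\kappa^2}}.$$
The claim follows by letting $\tau\to1$. ∎

## 3 Algorithm for Constrained Spectral Rounding

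An embedding with $R(v)/S(v)\le(1+\varepsilon)\lambda_Q$ can be computed in polynomial time. As in Lemma 2.1, use one vector per component of the constraint graph, so that the constraints hold exactly. Minimizing $R(v)-\lambda S(v)$ is then a semidefinite program of maximum cut type, and we bisect over $\lambda$. Additive accuracy suffices, because a single cannot-link forces $S(v)\ge\min_ib_i$. If there is no cannot-link, merge the ML pairs as in [13] and use the eigenvector construction from Lemma 2.1.

It remains to find a good hyperplane. Plain Gaussian sampling can be slow, since $C_g$ may be trivial for almost all samples when the vectors are concentrated. We therefore condition on separating a given pair. This only restricts the polar angle of $g$ in the plane of the two vectors to an interval, so the conditional law is easy to sample.

**Algorithm 1** (rounding a consistent embedding $v$)

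1. For each pair $(i,j)$ with $v_i\neq v_j$, draw $N$ independent Gaussian vectors $g$ conditioned on the wedge $W_{ij}=\{g\mid\langle g,v_i\rangle>0>\langle g,v_j\rangle\}$.
2. Among all sets $C_g$ obtained, output the one with the smallest normalized cut.

**Theorem 3.1.** *Let $v$ be a consistent embedding with $\lambda=R(v)/S(v)<2\Delta$, and let $\varepsilon,\tau\in(0,1/2)$. The output $C$ of Algorithm 1 is almost surely non-trivial and consistent. For a suitable $N=O(\varepsilon^{-2}\log(1/\tau))$, with probability at least $1-\tau$,*
$$\mathrm{NCut}(C,\overline C)\le(1+\varepsilon)\,\Delta\,\Phi(\lambda/\Delta).$$

*Proof.* The first claim holds because $v$ is consistent and every sample separates some pair.

Let $\mathcal G$ be the set of $g$ for which $C_g$ meets the stated bound. Consider the probability law whose density with respect to the Gaussian measure is proportional to $\omega(g)\,\mathrm{bal}(C_g)$. By Theorem 2.1, the mean normalized cut under this law is at most $\Delta\Phi(\lambda/\Delta)$. By Markov's inequality, $\mathcal G$ has probability at least $\varepsilon/2$ under it.

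The density is a non-negative combination of the functions $|\langle g,v_k\rangle|\,\mathbf 1_{W_{ij}}(g)$, so one component of this mixture gives $\mathcal G$ probability at least $\varepsilon/2$. Fix its indices $i,j,k$. Let $\nu$ be the Gaussian measure conditioned on $W_{ij}$, and let $\xi=|\langle g,v_k\rangle|$. Then
$$\frac\varepsilon2\,\mathbb E_\nu\xi\le\mathbb E_\nu[\xi\mathbf 1_{\mathcal G}]\le\big(\nu(\mathcal G)\,\mathbb E_\nu\xi^2\big)^{1/2}.$$
The wedge is convex, so $\nu$ is log-concave. By Borell's lemma [3] there is an absolute constant $c$ such that $\mathbb E\xi^2\le c\,(\mathbb E\xi)^2$ for every seminorm $\xi$ and every log-concave probability measure. Hence $\nu(\mathcal G)\ge\varepsilon^2/(4c)$, and $N=\lceil4c\,\varepsilon^{-2}\log(1/\tau)\rceil$ suffices. ∎

For the normalized cut we thus find, in polynomial time, a consistent partition of value at most $(1+\varepsilon)\sqrt{2\,\mathrm{NCut}^*}$ whenever $\mathrm{NCut}^*<1/20$. The vector $y$ in (1) certifies the accompanying lower bound.

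The guarantee carries over to COSC. Suppose COSC starts from a consistent partition $(C,\overline C)$ with penalty $\gamma>\mathrm{gvol}(V)\,\mathrm{NCut}(C,\overline C)/4$. By [13, Theorem 3.1], it either stops or yields a consistent partition with smaller normalized cut. Started from the output of Algorithm 1, it therefore satisfies the bound of Theorem 3.1.

## 4 Soft Constraints and General Vertex Weights

Let $Q^m=(q^m_{ij})$ and $Q^c=(q^c_{ij})$ be symmetric non-negative matrices of ML and CL constraints, which may now be inconsistent. For $\gamma\ge0$, the soft problem of [13] is to minimize
$$\hat F_\gamma(C)=\frac{\mathrm{cut}(C,\overline C)+\gamma\big(\hat M(C)+\hat N(C)\big)}{\mathrm{bal}(C)}.$$
Here $\hat M(C)$ and $\hat N(C)$ are the sums of $q^m_{ij}$ and $q^c_{ij}$ over the violated ordered pairs. Define
$$R_\gamma(v)=R(v)+\frac\gamma4\sum_{i,j}\big(q^m_{ij}\|v_i-v_j\|^2+q^c_{ij}\|v_i+v_j\|^2\big),\qquad\Delta_\gamma=\max_i\frac{d_i+\gamma\sum_j(q^m_{ij}+q^c_{ij})}{b_i}.$$
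Let $\lambda_\gamma$ be the infimum of $R_\gamma(v)/S(v)$ over all non-constant embeddings.

**Theorem 4.1.** *For every $\gamma\ge0$,*
$$\lambda_\gamma\le\min_C\hat F_\gamma(C)\le\Delta_\gamma\,\Phi(\lambda_\gamma/\Delta_\gamma).$$

*Proof.* The lower bound follows by taking $v=\mathbf 1_C-\mathbf 1_{\overline C}$. For the upper bound, scale $b$ so that $\Delta_\gamma=1$. Almost surely, $C_g$ violates a cannot-link $(i,j)$ exactly when $g$ separates $v_i$ from $-v_j$. The sum over pairs in (10) is therefore replaced by
$$\sum_{i,j}\Big((w_{ij}+\gamma q^m_{ij})\,\delta(v_i,v_j)+\gamma q^c_{ij}\,\delta(v_i,-v_j)\Big).$$
Since $g^{-x}=g^x$, we have $A(-x)=A(x)$. Lemma 2.3 thus gives the bound (10) with $R_\gamma$ in place of $R$, while (9) is unchanged. A trivial set $C_g$ contributes zero to the weighted balance and a non-negative amount to the weighted numerator, so it can be discarded. The proofs of Theorems 2.1 and 2.2 now apply. ∎

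Our bounds depend on the vertex weights through the largest ratio $d_i/b_i$. For a single cannot-link pair, the $O(\sqrt{\mathrm{OPT}})$ guarantee of [11] allows arbitrary vertex weights and needs only the normalization $\mathrm{gvol}(V)=\mathrm{vol}(V)$. This feature cannot be kept for many pairs, as the following rescaling argument in the spirit of [15] shows.

Recall that Min UnCut asks for a 2-coloring of a graph with the fewest monochromatic edges. Approximating it within any constant factor is hard under the Unique Games Conjecture [10], and NP-hard according to the recent preprint [12].

**Theorem 4.2.** *Let $\varepsilon,K>0$ be constants. Suppose that a polynomial-time algorithm finds a consistent partition with $\mathrm{NCut}\le K$ on every instance with $\mathrm{gvol}(V)=\mathrm{vol}(V)$ and $\mathrm{NCut}^*\le\varepsilon$. Then Min UnCut has a polynomial-time constant-factor approximation.*

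*Proof.* Consider a Min UnCut instance with $m$ edges and optimum $k$. Bipartite graphs are easy to recognize, so assume $k\ge1$. By trying all values we may assume that $k$ is known.

For each vertex $p$ create a CL pair $p,p'$. For each edge $\{p,q\}$ add one edge of unit weight between $p$ and $q'$. To make the graph connected, add a path of total weight $1$ through all vertices. Then $\mathrm{vol}(V)=2m+2$. Consistent partitions correspond to 2-colorings, and a coloring with $j$ monochromatic edges has $2j\le\mathrm{cut}\le2j+2$.

Put $\beta=4k/\varepsilon$. If $\beta>\mathrm{vol}(V)/4$, then $m<8k/\varepsilon$ and every coloring is within a constant factor of the optimum. Otherwise fix a vertex $p_0$. Give weight $\mathrm{vol}(V)-2\beta$ to $p_0$, weight $\beta$ to $p_0'$, and total weight $\beta$ to the remaining vertices.

In a consistent partition, the side not containing $p_0$ has generalized volume in $[\beta,2\beta]$. Hence $\beta\le\mathrm{bal}(C)\le4\beta$, and so $\mathrm{NCut}^*\le(2k+2)/\beta\le\varepsilon$. The algorithm therefore returns a coloring with $2j\le4\beta K$, that is, $j\le8Kk/\varepsilon$. ∎
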